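\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\lc}{\mathcal{LC}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wt}{\mathit{weight}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{A limit law for defeasible reasoning\\ in many-valued knowledge bases with generic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoners for weighted knowledge bases with typicality replace the fuzzy semantics by one with $n+1$ truth degrees and a rounded activation function.
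We ask what happens to the answer to a fixed query as $n$ grows, assuming an analytic activation with positive derivative, rational thresholds, and a bias for each distinguished concept.
The answer need not stabilize, even for a single perceptron.
We prove that, for almost all weights, the set of $n$ for which a query is entailed nevertheless has a natural density, and that this can fail for exceptional weights.
For knowledge bases that only describe a network, we also prove that the finitely-valued coherent valuations converge to the fuzzy ones for almost all weights if and only if every cycle of the network is reachable from an input.
\end{abstract}

\section{Introduction}

Description logics with a typicality operator $\tip$ express properties that admit exceptions: the inclusion $\tip(C)\sqsubseteq D$ only constrains the most typical instances of $C$ \citep{GGOP09}.
In a \emph{weighted} knowledge base (KB) such inclusions carry real weights.
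Under the \emph{$\varphi$-coherent} semantics, the degree of $C$ at an individual is obtained by applying an activation function $\varphi$ to the weighted sum of its defeasible properties.
A neural network, with or without feedback, is then a KB whose models consist of the stationary states of the network \citep{GT21,GT22}.

To make reasoning effective, \citet{GT22} replace $[0,1]$ by $\Cn=\{0,\frac1n,\dots,1\}$, and $\varphi$ by its rounding $\varphi_n$.
\citet{AGT23} prove that the resulting entailment problem is $\mathrm{P^{NP[log]}}$-complete, solve large instances in Answer Set Programming for $n=4$ and $n=9$, and suggest that $n$ can be used to trade accuracy for running time.
This raises a question that, as far as we know, has not been studied: \emph{for a fixed KB and query, how does the answer behave as $n\to\infty$?}

Uniform convergence of $\varphi_n$ to $\varphi$ does not settle the question, for two reasons.
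Coherence is an exact equation, so a fuzzy stationary state may have no counterpart on the grid.
Typicality is an exact maximum, so a difference of $\frac1n$ decides which individuals count.
Both effects persist for large $n$.
For instance, a single logistic perceptron with weight $w>8$ and a suitable bias entails a certain query for a proportion $1-\frac6w$ of all $n$, although the query is not entailed in the fuzzy semantics.

This paper shows that such proportions are what exists in the limit.
We assume that $\varphi$ is analytic with positive derivative, that thresholds are rational, and that each distinguished concept has a bias (Section~\ref{sec:background}).
We first prove that, for almost all weights, the degree of the typical elements is rarely affected by a small change of the rounding rule (Section~\ref{sec:stable}).
From this we derive a \emph{limit law}: for almost all weights and every query, the set of $n$ for which the query is entailed has a natural density (Section~\ref{sec:law}).
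The law allows TBoxes, ABoxes, composed concepts and cyclic dependencies.
It cannot be improved to a zero-one law, nor extended to all weights (Section~\ref{sec:optimal}).
Finally, for KBs that only describe a network, we determine when the finitely-valued semantics approximates the fuzzy one.
The coherent valuations converge for almost all weights exactly when every cycle is reachable from an input.
The same condition characterizes convergence of the answers to \emph{sharp} queries, those on which all valuations near the typical ones agree (Section~\ref{sec:convergence}).

\section{Weighted $\lc_n$ with typicality for growing $n$}\label{sec:background}

We use the logic of \citet{AGT23}.
Concepts are built from concept names, $\top$ and $\bot$ by $\sqcap$, $\sqcup$ and $\neg$, which are read as minimum, maximum and $a\mapsto1-a$.
The implication $a\rhd b$ equals $1$ if $a\le b$, and $b$ otherwise.
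If the KB has $d$ concept names, a \emph{valuation} is a point $x\in[0,1]^d$.
Each concept $C$ is a $1$-Lipschitz function $C(x)$ that maps the \emph{grid} $\Cn^d$ into $\Cn$.

An interpretation gives a valuation to each element of a nonempty domain, and an element to each individual name.
Let $\theta\in\{\ge,>,\le,<\}$ and $\alpha\in[0,1]$.
The inclusion $C\sqsubseteq D\;\theta\alpha$ holds if the infimum of $C\rhd D$ over the domain is in relation $\theta$ to the \emph{threshold} $\alpha$.
The assertion $C(a)\;\theta\alpha$ holds if the degree of $C$ at $a$ is in relation $\theta$ to $\alpha$.
The concept $\tip(C)$ agrees with $C$ on the elements where $C$ is largest, and is $0$ elsewhere.

\begin{definition}[Schema and query]\label{def:schema}
A \emph{schema} $K$ consists of a finite TBox of inclusions, a finite ABox of assertions, and \emph{distinguished concepts} $C_1,\dots,C_k$ ($k\ge1$), each with finitely many weighted typicality inclusions
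\[
(\tip(C_i)\sqsubseteq\top,\ b_i),\qquad(\tip(C_i)\sqsubseteq D_{ij},\ w_{ij})\quad(j\in J_i).
\]
The \emph{biases} $b_i$ and the $w_{ij}$ are independent real variables, and a choice $\omega=(w,b)$ of their values gives a weighted KB $K_\omega$.
A \emph{query} has the form $\tip(C_q)\sqsubseteq D_q\;\theta\alpha$ and only uses names of $K$.
All thresholds are rational, and $\tip$ occurs only where shown.
\end{definition}

Throughout, $\varphi:\R\to(0,1)$ is real analytic and $\varphi'>0$ everywhere.
An example is the logistic function $\sigma(s)=1/(1+e^{-s})$.
Following \citet{GT22}, $\varphi_n(s)=\frac in$ when $\frac{2i-1}{2n}<\varphi(s)\le\frac{2i+1}{2n}$.
Put
\[
\wt_i(x)=b_i+\sum_{j\in J_i}w_{ij}D_{ij}(x),\qquad F_i(x)=\varphi(\wt_i(x))-C_i(x).
\]
The \emph{$\varphi$-coherent} and the \emph{$\varphi_n$-coherent} valuations form the sets
\[
V=\{x\in[0,1]^d: F_i(x)=0\text{ for all }i\},\qquad
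V_n=\{x\in\Cn^d:-\tfrac12<nF_i(x)\le\tfrac12\text{ for all }i\}.
\]
These objects depend on $\omega$, which we usually omit.
``Almost all'' refers to Lebesgue measure.

\begin{definition}[Entailment and its frequency]
A \emph{$\varphi_n$-coherent model} of $K_\omega$ is an interpretation with valuations in $V_n$ that satisfies the TBox and the ABox.
It is \emph{canonical} if it realizes every valuation realized in some such model.
A query is \emph{$\varphi_n$-entailed} if it holds in all canonical $\varphi_n$-coherent models.
\emph{Fuzzy entailment} is defined likewise from $V$.
The \emph{frequency} of a query is the natural density
\[
\lim_{N\to\infty}\tfrac1N\,|\{n\le N:\text{the query is $\varphi_n$-entailed by }K_\omega\}|,
\]
if this limit exists.
\end{definition}

Fix a schema and a query.
Consider the functions $x_j$ and $1-x_j$, together with the constants $0$, $1$ and all thresholds.
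A \emph{region} is a nonempty set of valuations obtained by prescribing one of $<$, $=$, $>$ between every two of these functions.
The regions are relatively open rational polytopes that partition $[0,1]^d$, and the closure $\overline P$ of a region $P$ is a union of regions.
On $\overline P$ each concept equals one of $x_j$, $1-x_j$, $0$, $1$.
For a threshold $\alpha$, the conditions $C(x)\;\theta\alpha$ and $C(x)\rhd D(x)\;\theta\alpha$ have constant truth value on $P$.
With $\max\emptyset=-\infty$, let
\[
\tp_n(P)=\max\{nC_q(x):x\in V_n\cap P\}\in\ZZ\cup\{-\infty\}.
\]

\begin{lemma}\label{lem:profile}
Whether the query is $\varphi_n$-entailed is determined, by a rule independent of $n$, by the order relations among $-\infty$ and the values $\tp_n(P)$.
\end{lemma}

\begin{proof}
Call $P$ \emph{live} if $\tp_n(P)>-\infty$ and its points satisfy the TBox inclusions that use $\ge$ or $>$.
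A model exists if and only if there is a live region, each inclusion using $\le$ or $<$ is witnessed in a live region, and for each individual name some live region satisfies all its assertions.
If there is no model, the query is entailed.
Otherwise any valuation of $V_n$ in a live region can be added to a model, so canonical models realize exactly these valuations.
The degree of $\tip(C_q)\sqsubseteq D_q$ is then the minimum of $C_q\rhd D_q$ over those that maximize $C_q$.
Hence the query holds if and only if $C_q\rhd D_q\;\theta\alpha$ holds on all (for $\ge,>$) or on some (for $\le,<$) of the live regions with largest $\tp_n(P)$.
\end{proof}

We write \emph{definable} for first-order definable, with parameters, in the real field expanded by the restrictions of analytic functions to compact boxes.
This structure is o-minimal, and we use the following standard facts \citep{vdD86,vdD98,vdDM96}.
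\begin{itemize}
\item[(O1)] Definable sets and maps admit finite $C^1$ cell decompositions, uniformly in definable families.
In particular, a definable set of positive measure contains a ball, and a definable map is $C^1$ near almost every point of its domain.
The members of a definable family of subsets of $\R$ are unions of boundedly many points and intervals.
\item[(O2)] A point can be chosen definably from each nonempty member of a definable family.
\item[(O3)] The connected components of the members of a definable family can be listed by finitely many definable families.
\item[(O4)] As $t\to\infty$, a definable real function of $t$ equals a finite linear combination of powers $t^a$, with $a\ge0$ rational, plus $o(1)$.
\end{itemize}

\section{Typical degrees are stable for almost all weights}\label{sec:stable}

For $\rho\in[\frac14,1]^k$, say that $x\in\Cn^d$ \emph{meets the windows} $\rho$ if $n|F_i(x)|\le\rho_i$ for all $i$.
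Let $\tp^\rho_n(P)$ be the maximum of $nC_q(x)$ over the grid points of $P$ that meet them.
A scalar $\rho$ stands for a constant vector.
The aim of this section is to show that $\tp_n^{1/2-\eta}(P)$ and $\tp_n^{1/2+\eta}(P)$ rarely differ when $\eta$ is small.

We let $\omega$ range over a bounded open cube $\Omega$.
With $\psi=\varphi^{-1}$, put
\[
\Phi_i(x)=\psi(C_i(x))-\wt_i(x).
\]
The values $\varphi(\wt_i(x))$ stay in a compact subinterval of $\varphi(\R)$.
So whenever $|F_i(x)|$ is small, $\Phi_i(x)$ is defined and $|\Phi_i(x)|$ is within constant factors of $|F_i(x)|$.
Moreover $\psi$ is only needed on a fixed compact interval, where it is definable.

Call $\omega$ \emph{regular} if, for each region $P$, the restriction of $\Phi=(\Phi_1,\dots,\Phi_k)$ to $P$ has surjective derivative at all points of $V\cap P$.
The set $V\cap P$ is the preimage of $b$ under a smooth map that depends only on $w$.
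By the theorems of Sard and Fubini, almost all $\omega$ are regular.

Fix a regular $\omega$, a region $P$ and a point $y\in V\cap\overline P$.
Let $P_0$ be the region containing $y$, and let $E_0\subseteq E$ be the direction spaces of $P_0$ and $P$.
On $\overline P$ each concept $C$ is an affine function, whose linear part we denote by $\widehat C\in E^*$.
These affine functions extend $\Phi$ analytically to a neighbourhood of $y$ in $y+E$, with derivative
\begin{equation}\label{eq:derivative}
\Phi_i'(y)=\psi'(C_i(y))\,\widehat C_i-\sum_{j\in J_i}w_{ij}\widehat D_{ij}\ \in E^*.
\end{equation}
Let $W\subseteq E$ be the kernel of $\Phi'(y)$, let $W_0=W\cap E_0$, and let $G$ be a complement of $W_0$ in $E_0$.
By regularity, $\Phi'(y)$ maps $G$ isomorphically onto $\R^k$, and $E=W\oplus G$.
By the implicit function theorem, the zeros of $\Phi$ near $y$ are the points
\[
\chi(v)=y+v+g(v)\qquad(v\in W\text{ small}),
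\]
where $g$ is analytic with values in $G$, and $g(v)=O(|v|^2)$.

Near $y$, the region $P$ coincides with $y+\Gamma$, where the open convex cone $\Gamma\subseteq E$ is given by the strict inequalities of $P$ that become equalities at $y$.
They are equalities on all of $P_0$, so $\Gamma+E_0=\Gamma$.
Hence $\chi(v)\in P$ if and only if $v\in\Gamma\cap W$.
This set is a nonempty convex cone, open in $W$, whose closure contains $W_0$.
It follows that
\begin{equation}\label{eq:component}
\begin{gathered}
y\text{ lies in the closure of exactly one component }N\text{ of }V\cap P,\\
\text{and }\chi(v)\in\overline N\text{ for all small }v\in W_0.
\end{gathered}
\end{equation}

Some of the coherence equations may leave no freedom to the concepts they mention.
For $I\subseteq\{1,\dots,k\}$, let $L_I\subseteq E^*$ be the span of all $\widehat C_i$ and $\widehat D_{ij}$ with $i\in I$.
By \eqref{eq:derivative}, it contains the independent forms $\Phi'_i(y)$, $i\in I$.
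Call $I$ \emph{rigid} if $\dim L_I=|I|$, that is, if these forms span $L_I$.
A union of rigid sets is rigid, so there is a largest rigid set $I_P$.

Let $Z\subseteq E$ be the common kernel of $L_{I_P}$.
It is a rational subspace, and neither $I_P$ nor $Z$ depends on $\omega$ or $y$.
At $y$ and nearby, the forms $\Phi_i'$ with $i\in I_P$ are a basis of $L_{I_P}$, so the tangent spaces of the zero set of $\Phi$ lie in $Z$.
Therefore $\chi$ takes values in $y+Z$, and the closure of each component of $V\cap P$ lies in one translate of $Z$.
Also, for $i\in I_P$, the function $F_i$ takes the same value at any two points of $P$ that differ by a vector of $Z$.

Call $y$ \emph{good for $P$} if every integer linear form $h$ that does not vanish on $Z$ satisfies one of the following: $h$ does not vanish on $W$, or the second derivative $(h\circ\chi)''(0)$ does not vanish on $W_0\times W_0$.
If $h$ vanishes on $W$, then $h=\sum_i\mu_i\Phi_i'(y)$ on $E$ for a unique $\mu\in\R^k$.
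Differentiating $\Phi\circ\chi=0$ twice then gives $(h\circ\chi)''(0)=-Q$ on $W\times W$, where
\[
Q(v,v')=\sum_i\mu_i\,\psi''(C_i(y))\,\widehat C_i(v)\,\widehat C_i(v')\qquad(v,v'\in E).
\]

Typical valuations are special points of $V$, so it is not enough that most points are good.
The next lemma applies to any definable way of selecting a point.

\begin{lemma}\label{lem:good}
Let $\omega\mapsto y(\omega)\in V(\omega)\cap\overline P$ be a definable partial map.
Then $y(\omega)$ is good for $P$ for almost all $\omega$ in its domain.
\end{lemma}

\begin{proof}
Suppose not.
There are countably many integer forms and finitely many regions.
So there are a form $h$, not vanishing on $Z$, and a region $P_0$ such that the definable set of regular $\omega$ with
\[
y(\omega)\in P_0,\qquad h|_W=0,\qquad Q|_{W_0\times W_0}=0
\]
has positive measure.
By (O1), it contains a ball on which $y$ and $\mu$ are $C^1$ and $I=\{i:\mu_i\ne0\}$ is constant.

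Let $y$ be the point selected at the centre of the ball.
For $i\in I$ and $j\in J_i$, move $\omega$ from the centre by adding $s$ to $w_{ij}$ and $-sD_{ij}(y)$ to $b_i$.
A dot denotes the derivative at $s=0$.
This motion leaves $\Phi$ unchanged at the fixed point $y$, so $\Phi'(y)\dot y=0$ and therefore $\dot y\in W_0$.
Differentiating the identity $h=\sum_{l\in I}\mu_l\Phi'_l(y(\omega))$ by means of \eqref{eq:derivative} gives
\begin{equation}\label{eq:variation}
\mu_i\widehat D_{ij}=\sum_{l\in I}\dot\mu_l\,\Phi_l'(y)+Q(\dot y,\cdot\,)\qquad\text{in }E^*.
\end{equation}

The right-hand side vanishes on $W_0$.
Hence $\widehat D_{ij}$ vanishes on $W_0$ for all $i\in I$ and $j\in J_i$.
By \eqref{eq:derivative} and $\psi'>0$, so does $\widehat C_i$ for all $i\in I$.
Since $\dot y\in W_0$, the formula for $Q$ now shows that $Q(\dot y,\cdot\,)$ vanishes on all of $E$.
Returning to \eqref{eq:variation}, each $\widehat D_{ij}$ with $i\in I$ lies in the span of the $\Phi'_l(y)$, $l\in I$, and by \eqref{eq:derivative} so does $\widehat C_i$.
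Thus $I$ is rigid, and $h|_E\in L_I\subseteq L_{I_P}$ vanishes on $Z$, a contradiction.
\end{proof}

Near a good point, all equations outside $I_P$ can be solved on the grid.

\begin{lemma}\label{lem:fill}
Let $\omega$ be regular, $y$ good for $P$, and $\kappa>0$.
There is $R$ with the following property.
If $n\ge R$ and $x^0\in P\cap\Cn^d$ is within $\kappa/n$ of $y+Z$, then some $x^1\in P\cap\Cn^d\cap(x^0+Z)$ satisfies
\begin{itemize}
\item[(i)] $n|F_i(x^1)|\le\frac14$ for all $i\notin I_P$;
\item[(ii)] $|x^1-\chi(v)|\le R/n$ for some $v\in W_0$ with $|v|\le R/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda=Z\cap\ZZ^d$.
The nontrivial characters of the torus $Z/\Lambda$ are the maps $\exp(2\pi\mathrm{i}h)$, for integer forms $h$ that do not vanish on $Z$.
Since $y$ is good, by avoiding countably many null sets we can choose $u\in\Gamma\cap W$ and $u_0\in W_0$ such that each of these $h$ satisfies
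\[
h(u)\ne0,\qquad\text{or else}\qquad h|_W=0\ \text{ and }\ q_h:=(h\circ\chi)''(0)(u_0,u_0)\ne0.
\]
For $(s,s')\in[0,S]\times[S,2S]$ consider
\[
z_n(s,s')=n\bigl(\chi(su_0/\sqrt n+s'u/n)-y\bigr)\in Z.
\]
For fixed $S$ we have $z_n(s,s')=z_n(s,0)+s'u+o(1)$ uniformly as $n\to\infty$.
If $h|_W=0$, we also have $h(z_n(s,s'))=q_hs^2/2+o(1)$.
Average $\exp(2\pi\mathrm{i}h(z_n))$ over the square.
If $h(u)\ne0$, integrate first in $s'$.
Otherwise integrate first in $s$, and use that Fresnel integrals are bounded.
In both cases the average has modulus $O_h(1/S)+o(1)$.

Let $\eps\in(0,1)$ be small, depending only on $\omega$ and $y$.
Take a real trigonometric polynomial $f$ on $Z/\Lambda$ that has positive mean and is negative outside the $\eps$-ball around $0$.
If $S$ is large, and then $n$ is large, the average of $f(z_n-a)$ is positive for every $a\in Z$.
So the values of $z_n$ are $\eps$-dense modulo $\Lambda$.

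Define $e\in G$ by $\Phi_i'(y)e=\Phi_i'(y)(x^0-y)$ for $i\in I_P$, and $\Phi_i'(y)e=0$ for $i\notin I_P$.
The forms $\Phi_i'(y)$ with $i\in I_P$ have common kernel $Z$.
Hence $|e|=O(1/n)$ and $a:=n(x^0-y-e)\in Z$.
Choose $(s,s')$ and $z\in Z$ with $|z|\le\eps$ and $z_n(s,s')+z\in a+\Lambda$, and put
\[
x^1=\chi(su_0/\sqrt n+s'u/n)+e+z/n\ \in\ x^0+\tfrac1n\Lambda.
\]
Property (ii) holds with $v=su_0/\sqrt n$.
Modulo $E_0$ we have $x^1-y\equiv(s'u+z)/n$, which lies in $\Gamma$ if $S$ is large.
So $x^1\in P$ for large $n$.
For $i\notin I_P$,
\[
n\Phi_i(x^1)=\Phi_i'(y)(ne+z)+o(1)=\Phi_i'(y)z+o(1),
\]
which gives (i) because $\eps$ is small.
\end{proof}

By (O3), there are definable functions $M_1(\omega),\dots,M_r(\omega)$ that list the suprema of $C_q$ on the components of $V(\omega)\cap P$.
We set them to $0$ where the corresponding component is absent.

\begin{lemma}\label{lem:tight}
For almost all $\omega$ there is $R$ such that, for all $n\ge R$ and $\rho\in[\frac14,1]^k$, the value $\tp_n^\rho(P)$ is $-\infty$ or lies within $R$ of some $nM_l(\omega)$.
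\end{lemma}

\begin{proof}
By (O2), choose definably a maximizer $y_l$ of $C_q$ on the closure of the $l$-th component $N_l$.
By Lemma~\ref{lem:good}, we may assume that $\omega$ is regular and all $y_l$ are good.

We claim that, for some $\kappa$ and all large $n$, every $x\in P$ with $\max_i|F_i(x)|\le1/n$ lies within $\kappa/n$ of $V\cap P$.
Otherwise there is a sequence of counterexamples, with $n$ and $\kappa$ tending to infinity, that converges to some $y\in V\cap\overline P$.
Let $G$ and $\Gamma$ be associated with $y$.
For the terms $x$ close to $y$, the implicit function theorem gives $e\in G$ with $\Phi(x+e)=0$ and $|e|=O(|\Phi(x)|)=O(1/n)$.
Since $\Gamma+G=\Gamma$, we have $x+e\in V\cap P$, a contradiction.

Now let $x^0$ attain $\tp_n^\rho(P)$.
It lies within $\kappa/n$ of some $N_l$, so $nC_q(x^0)\le nM_l+\kappa$.
As $N_l\subseteq y_l+Z$, Lemma~\ref{lem:fill} applies to $x^0$ and $y_l$.
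The resulting point $x^1$ meets the windows $\rho$: for $i\in I_P$ because $F_i(x^1)=F_i(x^0)$, and for the other $i$ by (i).
By \eqref{eq:component}, the restriction of $C_q\circ\chi$ to $W_0$ has a local maximum at $0$, so it equals $M_l-O(|v|^2)$.
By (ii), $\tp_n^\rho(P)\ge nC_q(x^1)\ge nM_l-O(1)$.
\end{proof}

\begin{proposition}[Stability under changes of the rounding rule]\label{prop:stable}
There are measurable sets $\Omega_1\subseteq\Omega_2\subseteq\cdots$ covering almost all of $\Omega$, and constants $c_R$, such that for every $R$, all sufficiently large $n$ and all $\eta\in(0,\frac14]$, the set
\[
\{\omega\in\Omega_R:\tp_n^{1/2-\eta}(P)\ne\tp_n^{1/2+\eta}(P)\text{ for some region }P\}
\]
has measure at most $c_R\,\eta$.
\end{proposition}

\begin{proof}
It suffices to treat one region $P$.
Let $\Omega_R$ consist of the $\omega$ for which Lemma~\ref{lem:tight} holds with the constant $R$, the ball of radius $1/R$ around $\omega$ lies in $\Omega$, and all $M_l$ are $R$-Lipschitz on this ball.
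Each $\Omega_R$ is a countable intersection of definable sets.
By Lemma~\ref{lem:tight} and (O1), they cover almost all of $\Omega$.

We widen the windows one at a time.
So let $\rho$ and $\rho'$ differ only in coordinate $i$, with $\rho_i=\frac12-\eta$ and $\rho_i'=\frac12+\eta$.
Fix all parameters except $b_i$, and cut the range of $b_i$ into $O(n)$ intervals $H$ of length at most $1/n$.
Let $n>R$.
If $H$ meets $\Omega_R$, each $nM_l$ varies by at most $R$ on $H$.
Hence $\tp_n^{\rho'}(P)$ takes only $O_R(1)$ finite values $\tau$ on $H\cap\Omega_R$.

Fix such a $\tau$.
Consider the grid points $x\in P$ with $nC_q(x)\ge\tau$ that meet the windows $\rho'$ for some $b_i\in H$.
Only the $i$-th window depends on $b_i$.
So $x$ meets the windows $\rho$ exactly when $b_i$ lies in the interval
\[
B_x=\bigl[\psi(C_i(x)-\rho_i/n),\ \psi(C_i(x)+\rho_i/n)\bigr]-\sum_jw_{ij}D_{ij}(x),
\]
and it meets $\rho'$ on the analogous interval $B'_x$.
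Each $B_x$ has length $\Theta(1/n)$ and lies within $O(1/n)$ of $H$.
Thus $\bigcup_xB_x$ has $O(1)$ components, however many points $x$ there are.
Each $B'_x$ extends $B_x$ by $O(\eta/n)$ at both ends, so $\bigcup_xB'_x\setminus\bigcup_xB_x$ has length $O(\eta/n)$.
This set contains every $b_i\in H$ with $\tp_n^\rho(P)<\tp_n^{\rho'}(P)=\tau$.
Summing over $\tau$ and $H$, and integrating over the other parameters, gives the bound.
\end{proof}

\section{Limit law for $\varphi_n$-coherent entailment}\label{sec:law}

We can now state the main result.

\begin{theorem}[Limit law]\label{thm:law}
Let $\varphi:\R\to(0,1)$ be real analytic with $\varphi'>0$, and let $K$ be a schema as in Definition~\ref{def:schema}.
For almost all weights $\omega$, every query with a rational threshold has a frequency in $K_\omega$.
\end{theorem}

The theorem covers crisp inputs, since these are expressed by the TBox axioms $\top\sqsubseteq A\sqcup\neg A\ge1$.
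To prove it, we show that, up to a small change of the windows, the maximum defining $\tp_n^\rho(P)$ can be taken over finitely many candidates that move along definable curves.
A \emph{section} of a family $(X_t)_{t\ge1}$ is a definable partial map $\gamma$ with $\gamma(t)\in X_t$.

\begin{lemma}\label{lem:sections}
Let $(X_t)_{t\ge1}$ be a definable family of bounded subsets of $\R^d$.
Let $c:\R^d\to\R$ and $\ell:\R^d\to\R^m$ be linear, and let $\eps>0$.
There are finitely many sections such that, for all $t$ and $x\in X_t$, one of them, say $\gamma$, is defined at $t$ and satisfies
\[
\dist(\ell(x-\gamma(t)),\ZZ^m)<\eps\qquad\text{and}\qquad c(\gamma(t))>c(x)-\eps.
\]
\end{lemma}

\begin{proof}
First suppose that $\ell(X_t)$ is covered by boundedly many balls of bounded radius, uniformly in $t$.
By (O2), choose a point $\gamma(t)$ where $c$ exceeds its supremum minus $\eps$.
Remove all $x$ with $|\ell(x-\gamma(t))|<\eps$, and repeat on the remaining set.
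The chosen points have $\eps$-separated images, so the process stops after boundedly many steps and gives the required sections.
This includes the case $m=0$, and we continue by induction on $m$.

Let $\delta=\eps/5$.
For a unit vector $v\in\R^m$, the closure of the ray $[0,\infty)v$ in $\R^m/\ZZ^m$ is a subtorus $S_v$ of positive dimension, by Kronecker's theorem.
Choose $\lambda_v\ge1$ such that $[0,\lambda_v]v$ is $\delta$-dense in $S_v$.
By compactness, there is a finite set $\Sigma$ of unit vectors such that every unit vector lies within $\delta/\lambda_v$ of some $v\in\Sigma$.
For $v\in\Sigma$ let
\[
X^v_t=\bigl\{x\in X_t:\ \forall s\in[0,\lambda_v]\ \exists x'\in X_t\ \bigl(|\ell(x'-x)-sv|\le\delta\text{ and }c(x')\ge c(x)\bigr)\bigr\},
\]
and let $X^0_t$ be the rest of $X_t$.
It suffices to find sections of $X_t$ that serve the points of each of these subfamilies.

Consider $X^v_t$.
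There is a linear map $p:\R^m\to\R^{m'}$ with $m'<m$, $p(\ZZ^m)=\ZZ^{m'}$ and $S_v=(\ker p+\ZZ^m)/\ZZ^m$.
Apply the induction hypothesis to $X^v_t$ and $p\circ\ell$, with a small enough tolerance.
We obtain finitely many sections of $X_t^v$ such that each $x\in X^v_t$ has one, $\gamma$, with $c(\gamma(t))>c(x)-\eps$ and with $\ell(x-\gamma(t))$ within $\delta$ of $\ker p+\ZZ^m$.
For each $s$ in a finite $\delta$-net of $[0,\lambda_v]$, choose definably a point $x'=\gamma_s(t)$ that witnesses $\gamma(t)\in X_t^v$ for this $s$.
For some $s$ in the net, $\ell(x-\gamma(t))$ is within $3\delta$ of $sv+\ZZ^m$.
Then $\ell(x-\gamma_s(t))$ is within $4\delta$ of $\ZZ^m$, and $c(\gamma_s(t))\ge c(\gamma(t))$, as required.

Consider $X_t^0$.
By (O1), it is a union of boundedly many cells, each homeomorphic to a point or an open cube by a map definable uniformly in $t$.
The images of segments form a definable family of paths $\beta$ in $X_t^0$ that join any two points of a cell.
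By (O1) again, each path splits into boundedly many $C^1$ pieces with the following property.
After orienting the piece suitably, $c\circ\beta$ is nondecreasing, and $\ell\circ\beta$ either is constant or has its unit tangent within $\delta/\lambda_v$ of one fixed $v\in\Sigma$.
In the latter case $\ell\circ\beta$ has length at most $\lambda_v$ on the piece.
Indeed, otherwise we could start at a point $x$ near the beginning of the piece and advance by arc length $s$ to find each $x'$ required in the definition of $X_t^v$, contrary to $x\in X^0_t$.
So the images of the cells under $\ell$ have uniformly bounded diameter, and the first paragraph applies.
\end{proof}

If $\gamma$ is a definable map from a ray to $\R^m$, the sequence $\gamma(n)$ has a limit distribution modulo $\ZZ^m$.
To see this, it suffices that the averages of $\exp(2\pi\mathrm{i}f(n))$ converge for each integer combination $f$ of the coordinates of $\gamma$.
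By (O4), we may take $f$ to be a finite sum of powers.
If $f$ is a polynomial, $f(n)$ is periodic or uniformly distributed modulo $1$, by Weyl's theorem \citep{KN74}.
Otherwise we use the theorem of \citet{Bos94}: for $f$ of polynomial growth in a Hardy field, $f(n)$ is uniformly distributed modulo $1$ if $|f(t)-p(t)|/\log t\to\infty$ for every rational polynomial $p$.

Call a sequence \emph{simple} if for all large $n$ it equals
\begin{equation}\label{eq:simple}
\max\{c(z)+c_0n:\ z\in\ZZ^d,\ |z-\gamma_j(n)|<\eps\text{ for some }j\}.
\end{equation}
Here $c$ is zero or plus or minus a coordinate, $c_0\in\{0,1\}$, the $\gamma_j$ are finitely many definable maps, and $\eps<\frac18$.
We also require the sphere of radius $\eps$ around $0$ in $\R^d/\ZZ^d$ to be null for the limit distribution of each $\gamma_j(n)$.
This excludes only countably many $\eps$.

\begin{lemma}\label{lem:simple}
Given finitely many simple sequences, the set of $n$ at which they and $-\infty$ stand in prescribed order relations has a density.
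\end{lemma}

\begin{proof}
List the maps $\gamma_j$ of all the sequences, each with its own $c$, $c_0$ and $\eps$.
Call $j$ \emph{active} at $n$ if $\dist(\gamma_j(n),\ZZ^d)<\eps$.
The $\gamma_j(n)$ have a joint limit distribution, for which the boundaries of these conditions are null.
So each possible set of active indices occurs with a density.

An active index contributes to \eqref{eq:simple} a single integer, within $\frac18$ of $f_j(n):=c(\gamma_j(n))+c_0n$.
By (O4), each difference $f_j-f_{j'}$ has a limit in $[-\infty,\infty]$.
Suppose $j$ and $j'$ are both active and $n$ is large.
If the limit is infinite, it fixes the sign of the difference of their contributions.
If it is finite, that difference is the unique integer at distance less than $\frac12$ from the limit.
For large $n$, the order relations therefore depend only on the set of active indices.
\end{proof}

\begin{lemma}\label{lem:sandwich}
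For every $\omega$, every region $P$ and all scalars $\frac14\le\rho<\rho'\le1$, some simple sequence lies between $\tp_n^\rho(P)$ and $\tp_n^{\rho'}(P)$ for all large $n$.
\end{lemma}

\begin{proof}
On $P$ we have $C_q(x)=c(x)+c_0$, with $c$ and $c_0$ as in \eqref{eq:simple}.
Describe $P$ by constraints $a\cdot x=a_0$ and $a\cdot x>a_0$ with integer coefficients.
Let $X_t$ be the set of $z\in\R^d$ that satisfy the corresponding constraints $a\cdot z=a_0t$ and $a\cdot z\ge a_0t+1$, and also $t|F_i(z/t)|\le\rho$ for all $i$.
The integer points of $X_n$ are exactly the points $nx$, for grid points $x\in P$ meeting the windows $\rho$.

Choose $\eps<\frac1{16}$ so that $2\eps|a|<1$ for all constraints, and so that $2\eps$ times the Lipschitz constant of each $F_i$ is at most $\rho'-\rho$.
If an integer point $z$ is within $2\eps$ of $X_n$, then $z/n\in P$ by integrality, and $z/n$ meets the windows $\rho'$.

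Apply Lemma~\ref{lem:sections} with $\ell$ the identity, and keep the sections $\gamma_j$ that are defined for all large $t$.
The others have bounded domain.
Form \eqref{eq:simple} with an admissible radius in $(\eps,2\eps)$.
By the choice of $\eps$, the result is at most $\tp_n^{\rho'}(P)$.
Conversely, let $z^0$ be an integer point of $X_n$.
Some $\gamma_j(n)$ is within $\eps$ of an integer point $z$ and has $c(\gamma_j(n))>c(z^0)-\eps$.
Then $c(z)>c(z^0)-2\eps$, so $c(z)\ge c(z^0)$.
The result is therefore at least $\tp_n^\rho(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
There are countably many queries, and countably many cubes cover the weight space.
So fix one query and one cube $\Omega$.
For $\eta\in(0,\frac14]$, let $\delta_\eta(\omega)$ be the lower density of the set of $n$ such that $\tp_n^{1/2-\eta}(P)\ne\tp_n^{1/2+\eta}(P)$ for some $P$.
By Proposition~\ref{prop:stable} and Fatou's lemma, $\int_{\Omega_R}\delta_\eta\le c_R\eta$.
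Since $\delta_\eta$ is monotone in $\eta$, it follows that $\delta_\eta(\omega)\to0$ as $\eta\to0$, for almost all $\omega$.
Fix such an $\omega$.

Apply Lemma~\ref{lem:sandwich} to the pairs $(\frac12-\eta,\frac12-\frac\eta2)$ and $(\frac12,\frac12+\eta)$.
We obtain simple sequences $s_n^-(P)$ and $s^+_n(P)$ such that, for large $n$,
\[
\tp_n^{1/2-\eta}(P)\le s_n^-(P)\le\tp_n(P)\le s_n^+(P)\le\tp_n^{1/2+\eta}(P).
\]
By Lemma~\ref{lem:simple}, the set of $n$ with $s_n^-(P)\ne s_n^+(P)$ for some $P$ has a density.
This density is at most $\delta_\eta(\omega)$.
For the other large $n$, entailment is obtained by applying the rule of Lemma~\ref{lem:profile} to the values $s_n^+(P)$.
By Lemma~\ref{lem:simple} again, the set of $n$ accepted in this way has a density.
So the upper and lower densities of the $n$ for which the query is entailed differ by at most $2\delta_\eta(\omega)$.
Letting $\eta\to0$ completes the proof.
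\end{proof}

\section{Fractional frequencies and exceptional weights}\label{sec:optimal}

Two natural strengthenings of Theorem~\ref{thm:law} fail, already for feedforward networks with the logistic activation.
The first is a zero-one law, which fails on a set of weights of positive measure.

\begin{proposition}[Fractional frequency for a single perceptron]\label{prop:perceptron}
Let $\varphi=\sigma$, and let the KB consist of $(\tip(H)\sqsubseteq U,w)$ and $(\tip(H)\sqsubseteq\top,b)$, where $w>8$ and $u^*=-b/w$ is an irrational number in $(0,1)$.
The query
\[
\tip\bigl((U\sqcap\neg U)\sqcup(H\sqcap\neg H)\bigr)\sqsubseteq U\sqcap\neg U\ \ge1
\]
is not fuzzily entailed, and has frequency $1-\frac6w$.
\end{proposition}

\begin{proof}
In the fuzzy semantics, the valuation $U=u^*$, $H=\frac12$ is a typical counterexample.

Call the degrees $\lfloor n/2\rfloor/n$ and $\lceil n/2\rceil/n$ \emph{central}.
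Every degree of $U$ occurs in $V_n$, so the typical valuations are those in which $U$ or $H$ is central.
The query fails exactly when some valuation in $V_n$ has $H$ central and $U$ not central.
Let $a=1$ for even $n$, and $a=2$ for odd $n$.
Then $H$ is central when
\[
-\tfrac a{2n}<\sigma(w(U-u^*))-\tfrac12\le\tfrac a{2n}.
\]
As $\sigma'(0)=\frac14$, this says that the integer $nU$ lies in an interval centred at $nu^*$, of length $4a/w+o(1)$.
For large $n$ such a $U$ is not central, because $u^*\ne\frac12$.
The sequence $nu^*$ is uniformly distributed modulo $1$ along both the even and the odd $n$.
So the query fails with density $\frac12(\frac4w+\frac8w)=\frac6w$.
\end{proof}

The second strengthening would replace ``almost all weights'' by ``all weights''.

\begin{proposition}[Weights without a frequency]\label{prop:exceptional}
For $\varphi=\sigma$, there are a schema with acyclic weighted inclusions, real weights $\omega$, and a query that has no frequency in $K_\omega$.
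\end{proposition}

\begin{proof}
Let $\beta\in(0,1)$ and $z=U_1-\beta U_2$.
Take distinguished names $H_1,H_2,H_3$ with weighted sums $4z$, $12z$ and $\frac43(H_2-\frac12)$, respectively.
The TBox is $\top\sqsubseteq\neg H_3\ge\frac12$, and the query is $\tip(\top)\sqsubseteq\neg H_1\ge\frac12$.
The query fails exactly when $H_3\le\frac12<H_1$ at some point of $V_n$.

For odd $n$, each condition $H_i>\frac12$ is equivalent to $z>0$, so the query holds.
Let $n\ge4$ be even, and recall that $\sigma(s)=\frac12+\frac12\tanh\frac s2$.
Then $H_1>\frac12$ if and only if $z>\frac12\artanh\frac1n$.
Also $H_3\le\frac12$ if and only if the integer $n(H_2-\frac12)$ is at most $\frac32n\artanh\frac1n$, a number between $1$ and $2$.
This means $H_2\le\frac12+\frac1n$, that is, $z\le\frac16\artanh\frac3n$.
So the query fails if and only if $l_n<p-\beta q\le r_n$ for some integers $0\le p,q\le n$, where
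\[
l_n=\tfrac n2\artanh\tfrac1n=\tfrac12+\tfrac1{6n^2}+O(n^{-4}),\qquad
r_n=\tfrac n6\artanh\tfrac3n=\tfrac12+\tfrac3{2n^2}+O(n^{-4}).
\]

Let $f_N(\beta)$ be the proportion of $n\le N$ for which the query fails, and fix $N_0$.
Given $1\le p\le q$, take a large $N>N_0$ and define $\beta$ by $p-\beta q=\frac12+N^{-2}$.
Then $l_n<p-\beta q<r_n$ for all $n\in[N/2,N]$, so $f_N\ge\frac15$ on a neighbourhood of $\beta$.
These $\beta$ approach $(2p-1)/(2q)$ as $N$ grows.
Hence the condition ``$f_N\ge\frac15$ for some $N>N_0$'' holds on a dense open set.

If $\beta$ is rational with odd denominator, the numbers $p-\beta q$ stay at a positive distance from $\frac12$.
They therefore avoid $[l_n,r_n]$ for all large $n$.
For large $N$, we get $f_N\le\frac1{10}$ on a neighbourhood of $\beta$.
Hence the condition ``$f_N\le\frac1{10}$ for some $N>N_0$'' also holds on a dense open set.
By Baire's theorem, some $\beta$ satisfies both conditions for all $N_0$, and then $f_N(\beta)$ has no limit.
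\end{proof}

\section{Convergence to the fuzzy semantics}\label{sec:convergence}

A \emph{network schema} has an empty TBox and ABox, and its $C_i$ and $D_{ij}$ are concept names, with the $C_i$ distinct.
Its graph has an edge from $D_{ij}$ to $C_i$ for all $i$ and $j\in J_i$, and loops count as cycles.
The names that are not distinguished are the \emph{inputs}.
For a network schema, $V$ is compact, and it is nonempty by Brouwer's theorem.

Let $Y$ be the set of maximizers of $C_q$ on $V$.
The query is \emph{sharp} if the condition $C_q(x)\rhd D_q(x)\;\theta\alpha$ has the same truth value at all valuations in some neighbourhood of $Y$.
For example, it is sharp when $Y=\{y\}$ and $D_q(y)$ differs from both $\alpha$ and $C_q(y)$.
Proposition~\ref{prop:perceptron} shows that, without some such restriction, answers need not converge even for acyclic graphs.

\begin{theorem}[Graph criterion for convergence]\label{thm:graph}
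Let $\varphi:\R\to(0,1)$ be real analytic with $\varphi'>0$.
For a network schema $K$, the following are equivalent.
\begin{itemize}
\item[(a)] Every directed cycle is reachable from an input.
\item[(b)] For almost all $\omega$, the sets $V_n$ are nonempty for large $n$ and converge to $V$ in Hausdorff distance.
\item[(c)] For almost all $\omega$ and every sharp query, $\varphi_n$-entailment agrees with fuzzy entailment for all large $n$.
\item[(d)] For almost all $\omega$, $K_\omega$ has a $\varphi_n$-coherent model for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Call a distinguished name \emph{autonomous} if it is not reachable from an input.
Predecessors of autonomous names are autonomous, and (a) says that the autonomous names induce an acyclic graph.

(a)$\Rightarrow$(b).
By continuity, all limit points of the sets $V_n$ lie in $V$.
By compactness, it remains to show that $\dist(y,V_n)\to0$ for a dense set of $y\in V$.
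For regular $\omega$, \eqref{eq:component} shows that the points of $V$ in $d$-dimensional regions are dense in $V$.
For each $d$-dimensional region $P$ and each rational ball $B$, choose definably in $\omega$ a point of $V\cap P\cap B$, when there is one.
By Lemma~\ref{lem:good}, for almost all $\omega$ all these countably many points are good.

Let $y\in P$ be one of them.
Here $E=\R^d$, and $L_I$ is spanned by the coordinates of the names in $I$ and of their predecessors.
So $I$ is rigid exactly when it contains all its predecessors, and $I_P$ is the set of autonomous names.
Evaluate the autonomous names with $\varphi_n$ in topological order.
The resulting degrees are within $O(1/n)$ of those of $y$.
Rounding the other coordinates of $y$ gives a grid point $x^0=y+O(1/n)$, which lies in $P$ for large $n$.
Lemma~\ref{lem:fill} gives $x^1=y+O(n^{-1/2})$ with the same autonomous coordinates and with $n|F_i(x^1)|\le\frac14$ for all other $i$.
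Thus $x^1\in V_n$.

(b)$\Rightarrow$(c).
The maximum of $C_q$ on $V_n$ tends to its maximum on $V$.
So the maximizers on $V_n$ eventually lie in any given neighbourhood of $Y$.
For a sharp query, the answer for large $n$ is therefore the common truth value on such a neighbourhood.
This is also the fuzzy answer: $C_q$ is constant on the compact set $Y$, so $C_q\rhd D_q$ attains its infimum there at a minimizer of $D_q$.

(c)$\Rightarrow$(d).
The query $\tip(\top)\sqsubseteq\bot\ge1$ is sharp, and it is entailed exactly when there is no model.
It is not fuzzily entailed, since $V\ne\emptyset$.

(d)$\Rightarrow$(a).
Suppose the $m$ autonomous names contain a cycle, which we may take to be simple.
Let $f:[0,1]^m\to[0,1]^m$ have the components $\varphi\circ\wt_i$ for these names.
Give the edges of the cycle small nonzero weights, exactly one of them negative, and set all other parameters to $0$.
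Then $f$ is a contraction, with a unique fixed point $s$.
The matrix $A=\mathrm{Id}-f'(s)$ has determinant equal to $1$ minus the product of the entries of $f'(s)$ along the cycle, so $\det A>1$.
Both properties persist on an open set of weights.
For fixed $w$, the map from the autonomous biases to $s$ is a local diffeomorphism.
So for almost all $\omega$ in this open set, $1,s_1,\dots,s_m$ are linearly independent over $\mathbb Q$, and $ns$ is uniformly distributed modulo $\ZZ^m$.

If $V_n\ne\emptyset$, some $x=z/n$ with $z\in\ZZ^m$ has $n(x-f(x))\in[-\frac12,\frac12]^m$.
By contraction, $x=s+O(1/n)$, and hence
\[
n(x-f(x))=A(z-ns)+O(1/n).
\]
Modulo $\ZZ^m$, the point $ns$ is therefore within $O(1/n)$ of the compact set $A^{-1}[-\frac12,\frac12]^m$, whose volume is $1/\det A$.
The $n$ for which a model exists thus have upper density at most $1/\det A<1$, and (d) fails.
\end{proof}

The last step shows that stability of the network does not help: it uses arbitrarily small weights and a globally attracting state.
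In the smallest case the same computation is exact.
Take $\varphi=\sigma$ and the KB consisting of $(\tip(A)\sqsubseteq A,-w)$ and $(\tip(A)\sqsubseteq\top,b)$, with $w>0$.
It has a single fuzzy valuation $s$.
If $s$ is irrational, it has a $\varphi_n$-coherent model for a proportion $1/(1+ws(1-s))$ of all $n$.
By Theorem~\ref{thm:graph}, adding one edge from an input to $A$ restores a model for all large $n$, for almost all weights.

\section{Related Work}

The closest work is that of \citet{GT22}, who introduce $\varphi_n$-coherence and point out that stationary states may fall outside the grid, and of \citet{AGT23}, who determine the complexity of entailment when $n$ is part of the instance.
\citet{Alv24} use finitely-valued interpretations to approximate fuzzy ones in the verification of multilayer perceptrons, and \citet{AGT22} use the same device for weighted argumentation graphs.
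Rounding a fuzzy solution gives a valuation that is coherent only up to $O(1/n)$.
Our results concern the exactly coherent valuations, on which entailment is defined.
We know of no earlier limit law for this entailment relation, nor of a necessary and sufficient condition for its convergence.
The verification problems for quantized networks studied by \citet{HLZ21} and \citet{ALS26} concern a given number format.

Limit laws in logic usually concern random structures over a growing domain \citep{Fag76}, and they have been used to give a semantics to default reasoning \citep{BGHK96}.
In Theorem~\ref{thm:law} it is the truth space that grows.
For given weights each $n$ has a definite answer, and the average is taken over $n$.

Several ideas in the proofs come from elsewhere.
That an unbounded definable set fills cosets of subtori when projected to a torus is the theme of \citet{PS18}, who later treated definable families \citep{PS24}.
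Lemma~\ref{lem:sections} is an elementary form of this idea that also keeps track of a function to be maximized, as typicality requires.
The character estimate in Lemma~\ref{lem:fill} is of the kind used for dilated curves \citep{Ran84}.
Treating rounding errors by uniform distribution, as in the last step of Theorem~\ref{thm:graph}, is established in the study of discretized dynamical systems \citep{DV98}.
The steps specific to weighted KBs are Lemma~\ref{lem:good}, which shows that only rigid subsystems generically obstruct this uniform distribution, and its use in Proposition~\ref{prop:stable}.

\section{Conclusions}

Increasing the number of truth degrees does not in general bring $\varphi_n$-coherent entailment closer to fuzzy entailment.
For analytic activations with positive derivative, rational thresholds, and almost all weights and biases, what converges is the proportion of $n$ for which a query is entailed (Theorem~\ref{thm:law}).
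This proportion can be arbitrarily close to $1$ for a query that fails in the fuzzy semantics (Proposition~\ref{prop:perceptron}), so agreement among several values of $n$ does not certify the fuzzy answer.
For network schemas, the answers to sharp queries are eventually the fuzzy ones, for almost all weights, exactly when the graph passes a reachability test (Theorem~\ref{thm:graph}).

The theorems apply with probability one to weights drawn from any distribution with a density.
They make no claim about a particular rational weight vector, and we leave open whether the limit law holds for all rational weights with the logistic activation.
They also do not cover piecewise linear activations, and they give no effective rate of convergence.
Determining the complexity of approximating the frequency of a query is a natural next problem.

\begin{thebibliography}{99}\small

\bibitem[Alsmann et~al.(2026)]{ALS26}
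E.~Alsmann, M.~Lange and M.~S\"alzer. The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537, 2026.

\bibitem[Alviano et~al.(2022)]{AGT22}
M.~Alviano, L.~Giordano and D.~Theseider Dupr\'e. Many-valued argumentation, conditionals and a probabilistic semantics for gradual argumentation. arXiv:2212.07523, 2022.

\bibitem[Alviano et~al.(2023)]{AGT23}
M.~Alviano, L.~Giordano and D.~Theseider Dupr\'e. Complexity and scalability of defeasible reasoning in many-valued weighted knowledge bases with typicality. arXiv:2303.04534, 2023.

\bibitem[Alviano et~al.(2024)]{Alv24}
M.~Alviano, F.~Bartoli, M.~Botta, R.~Esposito, L.~Giordano and D.~Theseider Dupr\'e. A preferential interpretation of MultiLayer Perceptrons in a conditional logic with typicality. \emph{Int. J. Approx. Reason.} 164, 109065, 2024.

\bibitem[Bacchus et~al.(1996)]{BGHK96}
F.~Bacchus, A.~J. Grove, J.~Y. Halpern and D.~Koller. From statistical knowledge bases to degrees of belief. \emph{Artif. Intell.} 87, 1996.

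\bibitem[Boshernitzan(1994)]{Bos94}
M.~D. Boshernitzan. Uniform distribution and Hardy fields. \emph{J. Anal. Math.} 62, 1994.

\bibitem[Diamond and Vladimirov(1998)]{DV98}
P.~Diamond and I.~Vladimirov. Asymptotic independence and uniform distribution of quantization errors for spatially discretized dynamical systems. \emph{Int. J. Bifurcation Chaos} 8, 1998.

\bibitem[van den Dries(1986)]{vdD86}
L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 1986.

\bibitem[van den Dries(1998)]{vdD98}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[van den Dries and Miller(1996)]{vdDM96}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.

\bibitem[Fagin(1976)]{Fag76}
R.~Fagin. Probabilities on finite models. \emph{J. Symb. Log.} 41, 1976.

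\bibitem[Giordano et~al.(2009)]{GGOP09}
L.~Giordano, V.~Gliozzi, N.~Olivetti and G.~L. Pozzato. $\mathcal{ALC}+\tip$: a preferential extension of description logics. \emph{Fundam. Inform.} 96, 2009.

\bibitem[Giordano and Theseider Dupr\'e(2021)]{GT21}
L.~Giordano and D.~Theseider Dupr\'e. Weighted defeasible knowledge bases and a multipreference semantics for a deep neural network model. In \emph{Proc. JELIA}, 2021. arXiv:2012.13421.

\bibitem[Giordano and Theseider Dupr\'e(2022)]{GT22}
L.~Giordano and D.~Theseider Dupr\'e. An ASP approach for reasoning on neural networks under a finitely many-valued semantics for weighted conditional knowledge bases. \emph{Theory Pract. Log. Program.} 22, 2022. arXiv:2202.01123.

\bibitem[Henzinger et~al.(2021)]{HLZ21}
T.~A. Henzinger, M.~Lechner and {\DJ}.~\v{Z}ikeli\'c. Scalable verification of quantized neural networks. In \emph{Proc. AAAI}, 2021.

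\bibitem[Kuipers and Niederreiter(1974)]{KN74}
L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem[Peterzil and Starchenko(2018)]{PS18}
Y.~Peterzil and S.~Starchenko. Algebraic and o-minimal flows on complex and real tori. \emph{Adv. Math.} 333, 2018. arXiv:1701.09080.

\bibitem[Peterzil and Starchenko(2024)]{PS24}
Y.~Peterzil and S.~Starchenko. Limits of definable families and dilations in nilmanifolds. Preprint, 2024.

\bibitem[Randol(1984)]{Ran84}
B.~Randol. The behavior under projection of dilating sets in a covering space. \emph{Trans. Amer. Math. Soc.} 285, 1984.

\end{thebibliography}

\end{document}
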